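\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{\bf An Optimality Theory of SGD in Nonconvex Optimization:\\ No Momentum Escapes Faster at the Same Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum Stochastic Gradient Descent (MSGD) leaves saddle points faster than Vanilla SGD (VSGD) with the same step size, and it fluctuates more around optima. We ask whether any algorithm can have the first effect without the second. We allow arbitrary memory, nonlinearity and randomization, with access to gradients corrupted by isotropic Gaussian noise. In the diffusion limit, we prove that every algorithm that keeps the equilibrium of VSGD needs \emph{at least as many queries as VSGD, on average, to escape from any region of any smooth nonconvex landscape}. The constant is exactly one, and VSGD is the only such algorithm that is optimal for all search targets. MSGD keeps the equilibrium for every momentum parameter. It ties with VSGD when its inertia vanishes, and it is \emph{strictly slower from every region} when its inertia is bounded below. For anisotropic, state-dependent or non-Gaussian noise, a memoryless method is again optimal. Around stationary points we prove a sharp nonasymptotic trade-off that needs no equilibrium assumption.
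\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of a nonconvex function $F$ that is accessible only through noisy gradients $g_k$. A standard solver is Momentum Stochastic Gradient Descent (MSGD, \citealp{polyak}),
\begin{equation}\label{msgd}
x_{k+1}=x_k-\eta g_k+\mu(x_k-x_{k-1}),
\end{equation}
with step size $\eta>0$ and momentum parameter $\mu\in[0,1)$. The case $\mu=0$ is Vanilla SGD (VSGD).

\citet{liu} studied \eqref{msgd} by diffusion approximation, with $\mu$ fixed and $\eta\to0$. They found that momentum speeds up the escape from a saddle point by the factor $1/(1-\mu)$, and multiplies the variance around an optimum by the same factor. VSGD reproduces both effects if it uses the \emph{equivalent step size} $\eta/(1-\mu)$. Related equivalences appear in \citet{yuan} and \citet{wang24}.

These results concern particular recursions whose memory is short. A longer memory, or a better use of it, might separate the two effects. There is reason to hope so. With exact gradients, momentum provably accelerates the escape from saddle points \citep{jin}. Inertial and nonreversible diffusions can also reach a prescribed equilibrium much faster than the reversible one \citep{hwang,cao}. This leads to the following question.

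\begin{center}
\textbf{\emph{Can any use of past gradients escape faster than VSGD\\ without changing where the iterates settle?}}
\end{center}

For isotropic Gaussian gradient noise, we prove that the answer is no. The comparison covers all algorithms, and it holds on each landscape separately.

\begin{itemize}
\item \emph{VSGD has the smallest mean escape time.} Consider any algorithm that keeps the equilibrium of VSGD, started in that equilibrium. In the diffusion limit, its mean escape time from any region is at least that of VSGD (Theorem~\ref{thm:main}). The region may contain wells, plateaus and degenerate saddle points. An algorithm that is optimal for all search targets must follow the path of VSGD (Theorem~\ref{thm:unique}). VSGD also minimizes the asymptotic variance of every smooth time average (Theorem~\ref{thm:var}). A version for arbitrary initialization assumes only a bound on the long-run distribution (Theorem~\ref{thm:long}).

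\item \emph{Inertia strictly slows the escape.} At a fixed equivalent step size, MSGD keeps the equilibrium of VSGD however close $\mu$ is to one. It ties with VSGD if $\eta/(1-\mu)^2\to0$, which includes the regime of \citet{liu}. If this ratio is bounded below, MSGD is strictly slower from every region (Theorem~\ref{thm:msgd}).

\item \emph{Memory does not help under other noise laws.} For regular noise that may be anisotropic, state-dependent or heavy-tailed, a memoryless update attains the corresponding bound (Theorem~\ref{thm:noise}).

\item \emph{Speed at saddle points costs error at optima.} A nonasymptotic inequality, valid for every algorithm, bounds the escape exponents at saddle points by the cumulative error at an optimum. VSGD shows that its constant is sharp (Theorems~\ref{thm:local} and~\ref{thm:quad}).
\end{itemize}

The proofs treat escape as a hypothesis test. Let $w(x)$ be the mean time that the diffusion limit of VSGD needs to leave a region from $x$, and let $T$ be its temperature. The landscape $G=F-2T\log w$ has a wall around the region, so an algorithm that keeps the equilibrium must stay inside when it runs on $G$. On $F$, it can therefore leave only as fast as it collects evidence against $G$. The equilibrium fixes the average evidence per query, and VSGD turns out to waste none of it.

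Section~\ref{sec:set} describes the setting. Sections~\ref{sec:global} and~\ref{sec:local} contain the global and local results, and Section~\ref{sec:pca} treats streaming PCA. Section~\ref{sec:disc} discusses earlier work and the limits of the theory. Complete proofs are in the appendices.

\section{Momentum SGD and General Algorithms}\label{sec:set}

We first specify the landscapes and the oracle for the global analysis.

\begin{assumption}[Landscape]
Objectives are smooth functions on a flat torus $\TT$ of dimension $d$. A \emph{region} is a connected open set $D\subset\TT$ with smooth nonempty boundary.
\end{assumption}

Periodicity replaces growth conditions. Any bounded piece of a smooth landscape on $\RR^d$ fits into a large torus. We assume nothing about the stationary points.

\begin{assumption}[Oracle]\label{ass:oracle}
A query at $x_k$ returns $g_k=\nabla F(x_k)+\sigma\xi_k$, where the $\xi_k$ are independent standard Gaussian vectors.
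\end{assumption}

An \emph{algorithm} is a sequence of measurable rules $x_{k+1}=\mathsf A_k(x_0,g_0,\dots,g_k,\omega)$, where $\omega$ is an independent random seed. Its iterates are its query points, and a minibatch is a repeated query. We write $\EE_F$ and $\PP_F$ for a run on $F$, and $\EE_k$ for expectation given everything before $g_k$ is drawn.

Fix a \emph{temperature} $T>0$ and put $h=2T/\sigma^2$. VSGD with step size $h$ is
\begin{equation}\label{vsgd}
x_{k+1}=x_k-h\nabla F(x_k)-\sqrt{2Th}\,\xi_k .
\end{equation}
The \emph{diffusion limit} is $h\to0$ with $T$ fixed, so that the noise of one gradient is large compared with its mean. For every algorithm we set $X_t=x_{\lfloor t/h\rfloor}$. One unit of time thus costs $1/h$ queries, whatever the algorithm does.

The limit of \eqref{vsgd} is the Langevin diffusion. Its generator, equilibrium and Dirichlet form are
\[
Lu=T\Delta u-\nabla F\cdot\nabla u,\qquad \pi_F(dx)\propto e^{-F(x)/T}dx,\qquad \cE(u)=T\,\pi_F(|\nabla u|^2).
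\]
We abbreviate $\pi=\pi_F$. A comparison of speed needs a constraint on accuracy, since an algorithm can always jump away. We use the following one.

\begin{definition}\label{def:keep}
A family of algorithms, one for each $h$, \emph{keeps the equilibrium} if on every objective $G$ it is asymptotically stationary when $x_0\sim\pi_G$. That is, for all $t,t_1,\dots,t_m\ge0$ and all continuous $\Phi$,
\[
\EE_G\Phi(X_{t+t_1},\dots,X_{t+t_m})-\EE_G\Phi(X_{t_1},\dots,X_{t_m})\to0\qquad\text{as }h\to0 .
\]
\end{definition}

The algorithms need not be Markov, have continuous paths, or converge to a limit process. They may be tailored to the objective and the region on which we test them.

MSGD satisfies the definition by Theorem~\ref{thm:msgd}. Nonlinear methods can satisfy it too. For example, the update $x_{k+1}=x_k-bh\sigma\,\mathrm{sign}(g_k)$, where $b$ is the mean absolute value of a standard normal variable, converges to the diffusion with generator $b^2L$.

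\section{Analyzing Global Dynamics by Change of Landscape}\label{sec:global}

\subsection{Escape from Equilibrium}

For a region $D$, let $w$ solve $-Lw=1$ in $D$, with $w=0$ outside $D$. Then $\pi(w)$ is the mean exit time of the Langevin diffusion started from $\pi$. A general algorithm may probe the outside and return at once. We therefore count an escape only when it has spent some time $\delta>0$ outside:
\[
\tau_\delta=\inf\Big\{t:\int_0^t\mathbf 1\{X_r\notin D\}\,dr\ge\delta\Big\}.
\]

\begin{theorem}\label{thm:main}
Suppose that a family of algorithms keeps the equilibrium, and let $x_0\sim\pi_F$. For every objective $F$, every region $D$ and every $\delta>0$,
\[
\liminf_{h\to0}\EE_F\,\tau_\delta\ \ge\ \pi(w).
\]
VSGD keeps the equilibrium and satisfies $\lim_{\delta\to0}\limsup_{h\to0}\EE_F\,\tau_\delta=\pi(w)$.
\end{theorem}

\begin{proof}[Proof Sketch]
We smooth $w$ into a positive function $f$ and run the same algorithm on $G=F-2T\log f$. We weight the starting point by $1/f$ and stop at rate $1/f(X_t)$. By stationarity, the stopped run ends with the law that it started with, and its occupation measure is proportional to $\pi_G$. This determines the mean log-likelihood ratio of $F$ against $G$, for every algorithm. Convexity of the exponential then gives the bound. Appendix~\ref{app:main} contains the proof.
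\end{proof}

In terms of queries, the lower bound is $(1-o(1))\,\sigma^2\pi(w)/(2T)$. For a deep well, the classical escape time of \citet{kramers}, including its prefactor, thus becomes a lower bound on oracle complexity.

To describe the equality case, we replace the region by a smooth \emph{search target} $V>0$. The search succeeds at rate $V(x)$ while the iterate is at $x$, so its mean duration is
\[
\cT_h(V)=\EE_F\int_0^\infty e^{-\int_0^tV(X_r)dr}\,dt,\qquad x_0\sim\pi_F .
\]
For the Langevin diffusion this equals $\cT(V)=\pi\big((V-L)^{-1}1\big)$.

\begin{theorem}\label{thm:unique}
Suppose that a family of algorithms keeps the equilibrium, and fix $F$. Then $\liminf_{h\to0}\cT_h(V)\ge\cT(V)$ for every smooth $V>0$. Moreover, $\cT_h(V)\to\cT(V)$ for all such $V$ if and only if
\begin{equation}\label{track}
\int_0^S\EE_F\,\mathrm{dist}(X_t,Y_t)^2\,dt\to0\qquad\text{for every }S>0,
\end{equation}
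where $Y$ is VSGD with the same starting point and the same noise $(\xi_k)$.
\end{theorem}

The same change of landscape orders the fluctuations of time averages.

\begin{theorem}\label{thm:var}
Suppose that a family of algorithms keeps the equilibrium, and let $x_0\sim\pi_F$. Let $W$ be smooth with $\pi(W)=0$, and let $-Lu=W$. Then
\[
\liminf_{t\to\infty}\liminf_{h\to0}\frac1t\Var_F\Big(\int_0^tW(X_r)\,dr\Big)\ge2\cE(u).
\]
The right side is the asymptotic variance for the Langevin diffusion.
\end{theorem}

\subsection{Escape from an Arbitrary Initialization}

We can drop both stationarity and the equilibrium start if we ask about the probability of remaining trapped for a long time. Let
\[
\Lambda(D)=\inf\{\cE(f):f\in C_c^\infty(D),\ \pi(f^2)=1\}.
\]
Let $\mathcal A_\delta$ be the event that at least $(1-\delta)n$ of the points $x_0,\dots,x_{n-1}$ lie in $D$.

\begin{theorem}\label{thm:long}
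Consider any sequence of algorithms, initial laws, noise levels and horizons $n$ with $t=nh\to\infty$. Suppose that on every objective $G$, every weak limit of $n^{-1}\sum_{k<n}\mathrm{Law}(x_k)$ is at most $\kappa\pi_G$. Then for every $F$, $D$ and $\delta\in(0,1)$,
\[
\liminf\ t^{-1}\log\PP_F(\mathcal A_\delta)\ge-\kappa\Lambda(D).
\]
If $h\to0$, then VSGD satisfies the hypothesis with $\kappa=1$, and $\lim_{\delta\to0}\limsup t^{-1}\log\PP_F(\mathcal A_\delta)=-\Lambda(D)$.
\end{theorem}

The lower bound does not require $h\to0$. To beat the escape exponent of VSGD by more than a factor $\kappa$, an algorithm must overweight some part of some landscape by more than $\kappa$.

\subsection{The Role of Momentum}

We run MSGD with equivalent step size $h$, so that $\eta=(1-\mu)h$. The momentum parameter may depend on $h$ in any way. The relevant quantity is the \emph{inertia}
\[
M=\frac{\eta}{(1-\mu)^2}=\frac h{1-\mu},
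\]
which also governs the deterministic trajectories \citep{papazov}.

\begin{theorem}\label{thm:msgd}
Let $h\to0$ and $\mu=\mu_h\in[0,1)$. In {\rm(a)--(c)}, draw $x_0-x_{-1}\sim N\big(0,\frac{2T\eta}{1+\mu}I\big)$ independently of $x_0$. In {\rm(b)} and {\rm(c)}, let $x_0\sim\pi_F$.
\begin{itemize}
\item[(a)] MSGD keeps the equilibrium.
\item[(b)] If $M\to0$, then \eqref{track} holds and $\lim_{\delta\to0}\limsup_{h\to0}\EE_F\,\tau_\delta=\pi(w)$.
\item[(c)] If $M\ge M_0>0$, then for every $F$ and $D$ there is $c>0$ such that
\[
\liminf_{h\to0}\EE_F\,\tau_\delta\ge\pi(w)+c\qquad\text{for all }\delta>0 .
\]
\item[(d)] Let $x_{-1}=x_0$ have any law. If $nh\to\infty$ and $n(1-\mu)/\log(1/\eta)\to\infty$, then MSGD satisfies the hypothesis of Theorem~\ref{thm:long} with $\kappa=1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Parts (a) and (d) rest on a relative entropy estimate that is uniform in $\mu$. For (c), the proof of Theorem~\ref{thm:main} expresses the excess time through the failure of the path to obey It\^o's formula for the Langevin diffusion. A path with inertia has finite speed and cannot obey it. Appendix~\ref{app:msgd} contains the proof.
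\end{proof}

\subsection{General Noise}

We now let $\xi_k$ in Assumption~\ref{ass:oracle} have conditional density $e^{-U(x_k,\cdot)}$, with the same $U$ for all objectives. We assume that $U$ is smooth, that its second and third derivatives in $\xi$ are bounded, and that $\EE|\nabla_\xi U(x,\xi)|^3$ is bounded in $x$. We also assume that the Fisher information $J(x)=\EE[\nabla_\xi U\nabla_\xi U^\top]$ is smooth and positive definite. This includes Gaussian noise with a smooth nonsingular covariance field, as well as Student and Cauchy noise.

\begin{theorem}\label{thm:noise}
Under this noise and as $h\to0$, Theorems~\ref{thm:main} and~\ref{thm:long} hold with
\[
Lu=T\,\mathrm{div}(J\nabla u)-\nabla F^\top J\nabla u,\qquad\cE(u)=T\,\pi(\nabla u^\top J\nabla u),
\]
and with VSGD replaced by the memoryless update
\begin{equation}\label{score}
x_{k+1}=x_k-h\sigma\nabla_\xi U(x_k,g_k/\sigma)+hT\,\mathrm{div}J(x_k).
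\end{equation}
\end{theorem}

Thus preconditioning or clipping the current gradient can help. Once this is done correctly, past gradients bring no further gain.

\section{Analyzing Local Dynamics by Reflection}\label{sec:local}

Near a stationary point, the mean squared error can replace the equilibrium, and no limit is needed. In this section we work on $\RR^d$, and the gradient noise is $N(0,\Sigma)$ for a fixed $\Sigma\succ0$.

Let $G\in C^2$ have a local optimum $x^*$ with Hessian $H\succ0$ and orthonormal eigenpairs $(\lambda_i,e_i)$. Define
\[
q(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad F_i(x)=G(x)-\lambda_i\langle e_i,x-x^*\rangle^2,\qquad\sigma_i^2=\frac1{e_i^\top\Sigma^{-1}e_i}.
\]
For $F_i$, the point $x^*$ is a strict saddle with curvature $-\lambda_i$ along $e_i$.

\begin{theorem}\label{thm:local}
Fix any algorithm, initial law and horizon $n$. Let $B$ be a Borel set with $\PP_G(x_n\in B)\ge1-\delta>0$, and put $p_i=\PP_{F_i}(x_n\in B)$. Then
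\begin{equation}\label{sumrule}
\sum_{i=1}^d\frac{\sigma_i^2}{\lambda_i}\Big[(1-\delta)\log\frac1{p_i}-\log2\Big]\le4\sum_{k<n}\EE_G\,q(x_k).
\end{equation}
\end{theorem}

Suppose, for instance, that $\EE_Gq(x_k)\le\epsilon$ for all $k\le n$. Take $B=\{q\le4\epsilon\}$ and $\delta=1/4$. To be outside $B$ with probability $3/4$ on every $F_i$, the algorithm needs
\[
n\ge\frac{\log2}{8\epsilon}\sum_{i=1}^d\frac{\sigma_i^2}{\lambda_i}
\]
queries. The next result evaluates both sides of \eqref{sumrule} for MSGD.

\begin{theorem}\label{thm:quad}
Let $G=q$ and $\Sigma e_i=\sigma_i^2e_i$. Run MSGD from $x_{-1}=x_0=x^*$ with $\eta\max_i\lambda_i<2(1+\mu)$, and put $h=\eta/(1-\mu)$ and $M=h/(1-\mu)$. For any ball $B$ centered at $x^*$, as $n\to\infty$,
\[
\frac4n\sum_{k<n}\EE_G\,q(x_k)\to\sum_{i=1}^d\frac{h\sigma_i^2}{1-\eta\lambda_i/(2+2\mu)},\qquad\frac1n\log\frac1{p_i}\to\log(1+h\rho_i),
\]
where $\rho_i$ is the positive root of $\rho+M\rho^2=\lambda_i(1+h\rho)$.
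\end{theorem}

A large ball makes $\delta$ as small as we wish. As $h\to0$ and $M\to M_0$, direction $i$ therefore attains the fraction
\[
\frac2{1+\sqrt{1+4M_0\lambda_i}}
\]
of its share of the right side. This is the transmission factor of \citet{kramers}. It equals one for VSGD, so the constant $4$ in \eqref{sumrule} cannot be improved.

\section{Example: Streaming PCA}\label{sec:pca}

In two dimensions, the trade-off also holds for the multiplicative noise of streaming PCA. A query at a unit vector $v$ returns $(I-vv^\top)ZZ^\top v$ for a fresh centered Gaussian sample $Z$. Let $\lambda_1>\lambda_2>0$. The vector $(1,0)$ is optimal when $Z$ has covariance $\Sigma=\mathrm{diag}(\lambda_1,\lambda_2)$. It is an unstable stationary point when $Z$ has covariance $\Sigma'=\mathrm{diag}(\lambda_2,\lambda_1)$. We write $v^{(2)}$ for the second coordinate of $v$.

\begin{corollary}\label{cor:pca}
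Suppose that an algorithm satisfies $\EE_\Sigma(v_k^{(2)})^2\le\epsilon$ for all $k\le n$. Then, from the same initial law and for every $\delta\in(0,1)$,
\[
\PP_{\Sigma'}\big((v_n^{(2)})^2\le\epsilon/\delta\big)\ge\exp\Big(-\frac1{1-\delta}\Big[\frac{2n\epsilon(\lambda_1-\lambda_2)^2}{\lambda_1\lambda_2}+\log2\Big]\Big).
\]
\end{corollary}

With $\delta=1/4$, escaping with probability $3/4$ takes at least $\lambda_1\lambda_2\log2/(4\epsilon(\lambda_1-\lambda_2)^2)$ samples. The escape bound of \citet{liu} has this dependence on $\epsilon$ and the eigengap, with an extra factor $1-\mu$. No algorithm using this oracle can gain such a factor while keeping accuracy $\epsilon$ over the same iterations.

\section{Discussions}\label{sec:disc}

\noindent$\bullet$ {\bf Related Literature.}
Earlier comparisons of MSGD with VSGD treat specific recursions. Besides the equivalences cited in the introduction, \citet{kidambi} give least squares problems on which standard momentum does not accelerate. \citet{wang20} bound saddle escape times under conditions on the momentum vector, and \citet{li26} studies first-exit comparisons. Lower bounds for general algorithms are known for finding stationary points \citep{arjevani} and for stochastic gradient sampling \citep{chatterji}. They concern worst-case objectives and hold up to constants. Table~\ref{tab} summarizes the differences.

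\begin{table}[ht]
\centering\small
\caption{Comparison with earlier results.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
&Algorithms&Landscapes&Conclusion\\\hline
This paper&All with a given equilibrium&Each&Exact optimality of VSGD\\\hline
\citet{liu}&MSGD, fixed $\mu$&Each strict saddle&Rescaled VSGD\\\hline
\citet{wang24}&MSGD, small step size&Each&Rescaled VSGD\\\hline
\citet{arjevani}&All&Worst case&Optimal order\\\hline
\end{tabular}
\end{table}

\noindent$\bullet$ {\bf Sources of the Method.}
Change of measure for adaptive queries goes back to \citet{chernoff} and \citet{lai}. \citet{raginsky} observed that accurate optimizers receive little information, which is the mechanism behind Theorem~\ref{thm:local}. The tilt by $-2T\log f$ is Doob's transform, and its cost is the rate function of \citet{dv}. Theorem~\ref{thm:var} is related to the efficiency of empirical averages for an observed Markov chain \citep{greenwood} and to fluctuation--response inequalities \citep{dechant}. The entropy estimate in Appendix~\ref{app:msgd} follows the strategy of \citet{gpv}. To our knowledge, the comparison over all adaptive algorithms is new, as is the exact identity for search times in Lemma~\ref{lem:deficit}.

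\medskip\noindent$\bullet$ {\bf Connection to Sampling.}
With exact gradients, adding a nonreversible drift can only improve the asymptotic variance and the large deviation rate of the Langevin diffusion \citep{reybellet}. When every query is noisy and is charged for, our results show that the reversible diffusion is optimal. Comparisons with the overdamped limit are known for kinetic Langevin dynamics and related lifts \citep{hairer,ferre,eberle}. They use the structure of the generator, which a general algorithm does not have.

\medskip\noindent$\bullet$ {\bf Scope.}
Our global theorems do not restrict methods with a different equilibrium, such as tempering, or MSGD under anisotropic noise. The oracle excludes variance reduction by evaluating one sample at two points. The results also concern query points, and not a separately averaged output. Finally, we do not explain the advantage of MSGD at large step sizes that \citet{liu} observed in neural networks. We show that such an advantage cannot come from faster escape at the same equilibrium in the isotropic diffusion model.

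\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199, 2023.
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Cao et~al.(2023)]{cao} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.
\bibitem[Chatterji et~al.(2022)]{chatterji} N.~Chatterji, P.~Bartlett and P.~Long. Oracle lower bounds for stochastic gradient sampling algorithms. \emph{Bernoulli} 28, 2022.
\bibitem[Chernoff(1959)]{chernoff} H.~Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem[Dechant and Sasa(2020)]{dechant} A.~Dechant and S.~Sasa. Fluctuation--response inequality out of equilibrium. \emph{PNAS} 117, 2020.
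\bibitem[Donsker and Varadhan(1975)]{dv} M.~Donsker and S.~Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Comm. Pure Appl. Math.} 28, 1975.
\bibitem[Eberle and L\"orler(2024)]{eberle} A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.
\bibitem[Ethier and Kurtz(1986)]{ek} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem[Ferr\'e and Stoltz(2020)]{ferre} G.~Ferr\'e and G.~Stoltz. Large deviations of empirical measures of diffusions in weighted topologies. \emph{Electron. J. Probab.} 25, 2020.
\bibitem[Greenwood and Wefelmeyer(1995)]{greenwood} P.~Greenwood and W.~Wefelmeyer. Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.} 23, 1995.
\bibitem[Guo et~al.(1988)]{gpv} M.~Guo, G.~Papanicolaou and S.~Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.} 118, 1988.
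\bibitem[Hairer and Pavliotis(2008)]{hairer} M.~Hairer and G.~Pavliotis. From ballistic to diffusive behavior in periodic potentials. \emph{J. Stat. Phys.} 131, 2008.
\bibitem[Hwang et~al.(2005)]{hwang} C.-R.~Hwang, S.-Y.~Hwang-Ma and S.-J.~Sheu. Accelerating diffusions. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem[Jin et~al.(2018)]{jin} C.~Jin, P.~Netrapalli and M.~Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
\bibitem[Kidambi et~al.(2018)]{kidambi} R.~Kidambi, P.~Netrapalli, P.~Jain and S.~Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. \emph{ICLR}, 2018.
\bibitem[Kramers(1940)]{kramers} H.~Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. \emph{Physica} 7, 1940.
\bibitem[Lai and Robbins(1985)]{lai} T.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.
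\bibitem[Li(2026)]{li26} H.~Li. Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191, 2026.
\bibitem[Liu et~al.(2018)]{liu} T.~Liu, Z.~Chen, E.~Zhou and T.~Zhao. A diffusion approximation theory of momentum SGD in nonconvex optimization. arXiv:1802.05155, 2018.
\bibitem[Papazov et~al.(2024)]{papazov} H.~Papazov, S.~Pesme and N.~Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. \emph{AISTATS}, 2024.
\bibitem[Polyak(1964)]{polyak} B.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem[Polyak and Tsypkin(1980)]{pt} B.~Polyak and Ya.~Tsypkin. Optimal pseudogradient adaptation algorithms. \emph{Autom. Remote Control} 41, 1980.
\bibitem[Raginsky and Rakhlin(2011)]{raginsky} M.~Raginsky and A.~Rakhlin. Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inform. Theory} 57, 2011.
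\bibitem[Rey-Bellet and Spiliopoulos(2015)]{reybellet} L.~Rey-Bellet and K.~Spiliopoulos. Irreversible Langevin samplers and variance reduction: a large deviations approach. \emph{Nonlinearity} 28, 2015.
\bibitem[Wang et~al.(2020)]{wang20} J.-K.~Wang, C.-H.~Lin and J.~Abernethy. Escaping saddle points faster with stochastic momentum. \emph{ICLR}, 2020.
\bibitem[Wang et~al.(2024)]{wang24} R.~Wang, S.~Malladi, T.~Wang, K.~Lyu and Z.~Li. The marginal value of momentum for small learning rate SGD. \emph{ICLR}, 2024.
\bibitem[Yuan et~al.(2016)]{yuan} K.~Yuan, B.~Ying and A.~Sayed. On the influence of momentum acceleration on online learning. \emph{JMLR} 17, 2016.
\end{thebibliography}

\appendix

\section{Summary on Relative Entropy and Diffusions}\label{app:tools}

Constants $C$ may change from line to line. They never depend on $h$, $\mu$ or the iteration index.

\medskip\noindent$\bullet$ {\bf Relative Entropy.}
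For probability measures $P,Q$, a $Q$-integrable function $\Phi$ and an event $A$ with $Q(A)>0$,
\begin{equation}\label{DV}
\log\EE_Pe^\Phi\ge\EE_Q\Phi-\KL(Q\|P),\qquad\log P(A)\ge-\frac{\KL(Q\|P)+\log2}{Q(A)}.
\end{equation}
The first inequality is the Donsker--Varadhan bound. The second follows from data processing applied to $\mathbf 1_A$.

Suppose that one algorithm is run from one initial law against two oracles, whose answers at $x$ have laws $P_x$ and $Q_x$. By the chain rule, the two laws of $(x_0,\omega,g_0,\dots,g_{n-1})$ satisfy
\begin{equation}\label{chain}
\KL(Q\|P)=\sum_{k<n}\EE_Q\,\KL(Q_{x_k}\|P_{x_k}).
\end{equation}

Let $N_\theta=N(0,\theta I)$ and $\mu\in[0,1)$, and let $\xi$ be standard Gaussian and independent of $v$. The Gaussian logarithmic Sobolev inequality \citep[Chapter 5]{bgl} gives
\begin{equation}\label{OU}
\KL\big(\mathrm{Law}(\mu v+\sqrt{\theta(1-\mu^2)}\,\xi)\,\|\,N_\theta\big)\le\mu^2\,\KL(\mathrm{Law}(v)\|N_\theta).
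\end{equation}

\noindent$\bullet$ {\bf Elliptic Equations.}
We use the following standard facts. We have $\pi(fLf)=-\cE(f)$. Every smooth $W$ with $\pi(W)=0$ equals $-Lu$ for a smooth $u$. Hence $\pi$ is the only probability measure that annihilates all functions $Lu$. For smooth $V>0$, the function $(V-L)^{-1}1$ is smooth and positive and is given by the Feynman--Kac formula.

For a region $D$, the function $w$ is positive in $D$ and smooth on $\overline D$. The number $\Lambda(D)$ is the principal Dirichlet eigenvalue of $-L$, with an eigenfunction that is smooth and positive in $D$. It is the supremum of $\Lambda(D')$ over regions $D'\supset\overline D$.

\medskip\noindent$\bullet$ {\bf Weak Convergence.}
By Taylor's formula, VSGD satisfies
\begin{equation}\label{gen}
\EE_ku(x_{k+1})=u(x_k)+hLu(x_k)+O(h^{3/2})
\end{equation}
for every smooth $u$, uniformly in $x_k$. The interpolations of any Markov chains on $\TT$ that satisfy \eqref{gen} and have a fixed initial law converge weakly to the diffusion with generator $L$ \citep[Theorems 1.6.5 and 4.2.6]{ek}. In particular, chains that satisfy \eqref{gen} on every objective keep the equilibrium.

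\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:long}}\label{app:main}

\subsection{The Change of Landscape}

For a smooth $f>0$, put
\[
u=\log f,\qquad G=F-2Tu,\qquad Z=\pi(f^2),\qquad\text{so that}\quad\pi_G=f^2\pi/Z .
\]
Let $\ell_k$ be the log-likelihood ratio of $g_k$ under $F$ against $G$. With $\xi_k=(g_k-\nabla F(x_k))/\sigma$ and $\Gamma=T|\nabla u|^2$, we have
\begin{equation}\label{ell}
\ell_k=\sqrt{2Th}\,\nabla u(x_k)\cdot\xi_k+h\Gamma(x_k).
\end{equation}
Under $G$, the vector $\xi_k$ has conditional mean $-\sqrt{2Th}\,\nabla u(x_k)$. Hence the relative entropy of one answer and its equilibrium average are given by
\begin{equation}\label{info}
-\EE_{G,k}\,\ell_k=h\Gamma(x_k),\qquad\pi_G(\Gamma)=\cE(f)/Z=-\pi_G(Lf/f).
\end{equation}

\begin{lemma}\label{lem:palm}
Suppose that a family keeps the equilibrium, and let $x_0\sim\pi_G$. Let $a>0$ and $\varphi$ be continuous, and put $A_t=\int_0^ta(X_r)dr$. Then
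\[
\EE_G\Big[a(X_0)\int_0^\infty e^{-A_t}\varphi(X_t)\,dt\Big]\to\pi_G(\varphi).
\]
\end{lemma}

\begin{proof}
Fix $S$ and $t\le S$. Expanding the exponential writes $a(X_0)e^{-A_t}\varphi(X_t)$ as a uniformly convergent series. Each term is a time integral of a continuous function of finitely many values of $X$. By Definition~\ref{def:keep} and dominated convergence, its expectation differs by $o(1)$ from that of the shifted variable
\[
a(X_{S-t})\,e^{-(A_S-A_{S-t})}\,\varphi(X_S).
\]
The integral of the shifted variable over $t\in[0,S]$ is exactly $(1-e^{-A_S})\varphi(X_S)$. Moreover, $\EE_G\varphi(X_S)\to\pi_G(\varphi)$. Both $e^{-A_S}$ and the original integral over $t>S$ are $O(e^{-S\min a})$. Let $h\to0$ and then $S\to\infty$.
\end{proof}

Define
\[
R_t=u(X_t)-u(X_0)-\int_0^t\frac{Lf}f(X_r)\,dr+\sum_{k<\lfloor t/h\rfloor}\ell_k,\qquad\psi(z)=1-(1+z)e^{-z}.
\]
We have $\psi(0)=0$ and $\psi'(z)=ze^{-z}$. Thus $\psi\ge0$, and $\psi$ is bounded away from zero outside every neighborhood of $0$.

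\begin{lemma}\label{lem:deficit}
Suppose that a family keeps the equilibrium and that $V=(1+Lf)/f$ is positive. With $x_0\sim\pi$,
\begin{equation}\label{deficit}
\cT_h(V)=\pi(f)+\EE_F\int_0^\infty e^{-\int_0^tV(X_r)dr}\,\psi(R_t)\,dt+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Runs on $F$ start from $\pi$, and runs on $G$ start from $\pi_G$. Put $a=1/f$, $a_t=a(X_t)$ and $A_t=\int_0^ta_rdr$. Up to time $t$, the density of the first run with respect to the second is $Za_0^2\exp(\sum_{k<\lfloor t/h\rfloor}\ell_k)$. We have $V=a+Lf/f$ and $a_0=a_te^{u(X_t)-u(X_0)}$. Hence, for any $Y\ge0$ determined by the run up to time $t$,
\[
\EE_F\big[e^{-\int_0^tV(X_r)dr}\,Y\big]=Z\,\EE_G\big[a_0a_te^{-A_t}e^{R_t}\,Y\big].
\]
Use this with $Y=1$ and with $Y=\psi(R_t)$, and note that $e^z=1+z+e^z\psi(z)$. The difference between $\cT_h(V)$ and the integral in \eqref{deficit} is then
\begin{equation}\label{linear}
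Z\,\EE_G\int_0^\infty a_0a_te^{-A_t}(1+R_t)\,dt .
\end{equation}
This converges absolutely, because for fixed $h$ the mean of $|R_t|$ grows at most linearly.

We have $\int_r^\infty a_te^{-A_t}dt=e^{-A_r}$. The constant term in \eqref{linear} is therefore $Z\pi_G(a)=\pi(f)$. By Fubini's theorem, the remaining term is $Z$ times
\[
\EE_G\Big[a_0\int_0^\infty e^{-A_t}\Big(au-\frac{Lf}f\Big)(X_t)\,dt\Big]-\pi_G(au)+\EE_G\Big[a_0\sum_{k\ge0}e^{-A_{(k+1)h}}\ell_k\Big].
\]
The variable $A_{(k+1)h}$ depends only on $x_0,\dots,x_k$. By \eqref{info}, the last expectation thus equals
\[
-\EE_G\Big[a_0\int_0^\infty e^{-A_t}\Gamma(X_t)\,dt\Big]+o(1).
\]
By Lemma~\ref{lem:palm}, the whole expression tends to $-\pi_G(Lf/f)-\pi_G(\Gamma)$. This is zero by \eqref{info}.
\end{proof}

Since $Lf/f=Lu+\Gamma$, formula \eqref{ell} shows that $R_t$ is the error in It\^o's formula:
\begin{equation}\label{ito}
R_t=u(X_t)-u(X_0)-\int_0^tLu(X_r)\,dr+\sqrt{2Th}\sum_{k<\lfloor t/h\rfloor}\nabla u(x_k)\cdot\xi_k+O(h).
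\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:exit}

\noindent$\bullet$ {\bf Lower Bound.}
Fix $\epsilon,\beta\in(0,1/2)$. Choose a smooth convex nondecreasing function $\chi$ on $[0,\infty)$ that is constant near $0$ and equals the identity on $[\beta,\infty)$. Then $0\le\chi'\le1$, $\chi(z)\ge z$ and $0<\chi(0)\le\beta$. Set
\begin{equation}\label{trial}
f=(1-\epsilon)\chi(w).
\end{equation}
This function is positive. It is smooth because it is constant near $\TT\setminus D$. In $D$,
\[
L\chi(w)=-\chi'(w)+T\chi''(w)|\nabla w|^2\ge-1 .
\]
Therefore $V=(1+Lf)/f$ satisfies $V\ge V_0:=\epsilon/(1+\max w)$ everywhere, and $V\ge1/\beta$ outside $D$. Splitting the time integral at $\tau_\delta$ gives
\begin{equation}\label{split}
\cT_h(V)\le\EE_F\,\tau_\delta+e^{-\delta/\beta}/V_0 .
\end{equation}
Lemma~\ref{lem:deficit} gives $\liminf\cT_h(V)\ge\pi(f)\ge(1-\epsilon)\pi(w)$. Let $\beta\to0$ and then $\epsilon\to0$.

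\medskip\noindent$\bullet$ {\bf Attainment.}
VSGD keeps the equilibrium by Appendix~\ref{app:tools}. Let $\bar w$ be smooth on $\TT$, equal to $w$ on $\overline D$, and bounded by $\epsilon$ in absolute value elsewhere. Let $N=\min(\lceil\tau_\delta/h\rceil,n)$, which is a bounded stopping time. At most $\delta/h+1$ of the indices $k<N$ have $x_k\notin D$, and $L\bar w=-1$ on $D$. Summing \eqref{gen} up to $N$ gives
\begin{equation}\label{dynkin}
-\epsilon-(\pi(w)+\epsilon)\le-(1-C_\epsilon\sqrt h)\,\EE[hN]+C_\epsilon(\delta+h).
\end{equation}
Let $n\to\infty$, $h\to0$, $\delta\to0$ and $\epsilon\to0$, in this order.\qed

\subsection{Proof of Theorem~\ref{thm:unique}}

The inequality is Lemma~\ref{lem:deficit} with $f=(V-L)^{-1}1$. Suppose that \eqref{track} holds. Since $V$ is Lipschitz and bounded away from zero, $\cT_h(V)$ has the same limit as for VSGD. That limit is $\cT(V)$ by weak convergence.

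Conversely, suppose that $\cT_h(V)\to\cT(V)$ for all $V$. Given a smooth $u$, take $f=\epsilon e^u$ with $\epsilon$ so small that $1+Lf>0$. The factor $\epsilon$ does not affect $R_t$. By \eqref{deficit}, $R$ tends to zero in measure on the product of the probability space and $[0,S]$. By \eqref{ito}, the fourth moment of $R_t$ is bounded uniformly in $h$ and $t\le S$. Hence $\int_0^S\EE_FR_t^2\,dt\to0$.

The same holds with $Y$ in place of $X$. Indeed, Taylor's formula writes the residual \eqref{ito} for VSGD as a sum of $O(1/h)$ martingale differences of $L^2$ size $O(h)$, plus a remainder of $L^2$ size $O(\sqrt h)$.

Apply this to the coordinates of a smooth embedding $\iota:\TT\to\RR^{2d}$, and subtract the identities \eqref{ito} for $X$ and $Y$. The functions $L\iota$ and $\nabla\iota$ are Lipschitz, and $|\iota(x)-\iota(y)|$ is comparable to $\mathrm{dist}(x,y)$. By Cauchy--Schwarz and the orthogonality of martingale differences, $e(t)=\EE_F|\iota(X_t)-\iota(Y_t)|^2$ satisfies
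\[
e(t)\le C_S\int_0^te(r)\,dr+\epsilon_h(t)\quad(t\le S),\qquad\int_0^S\epsilon_h(t)\,dt\to0 .
\]
Gronwall's inequality for $\int_0^te(r)dr$ gives \eqref{track}.\qed

\subsection{Proof of Theorem~\ref{thm:var}}

Normalize $\pi(u)=0$, fix $t$, and put $B=u(X_0)+u(X_t)+\int_0^tW(X_r)dr$. For small $b>0$, let $f=e^{bu}/\pi(e^{2bu})^{1/2}$ and $G=F-2T\log f$. Since $\pi(e^{2bu})\ge1$, the mean of $e^{bB}$ on $F$ from $\pi$ is at least the mean of $e^\Phi$ on $F$ from $\p i_G$, where
\[
\Phi=b\Big(u(X_t)-u(X_0)+\int_0^tW(X_r)dr\Big).
\]
Compare the latter run with the run on $G$ from $\pi_G$, using \eqref{DV}, \eqref{chain} and \eqref{info}. Since $\pi(Wu)=\cE(u)$,
\[
\liminf_{h\to0}\log\EE_Fe^{bB}\ge t\big(b\,\pi(Wf^2)-\cE(f)\big)=tb^2\cE(u)+O(b^3).
\]
The variable $B$ is bounded uniformly in $h$, and $\EE_FB\to0$. So the left side is $\frac12b^2\liminf\Var_FB+O(b^3)$. Letting $b\to0$ gives $\liminf\Var_FB\ge2t\cE(u)$. The two boundary terms change the standard deviation by at most $2\max|u|$, which proves the inequality.

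For the Langevin diffusion, It\^o's formula writes $\int_0^tW(X_r)dr$ as a bounded term plus a martingale of variance $2t\cE(u)$.\qed

\subsection{Proof of Theorem~\ref{thm:long}}

Fix $\epsilon\in(0,1)$ and choose $f_0\in C_c^\infty(D)$ with $\pi(f_0^2)=1$ and $\cE(f_0)\le\Lambda(D)+\epsilon$. Put $f=\sqrt{(f_0^2+\beta)/(1+\beta)}$ with $\beta=\epsilon\delta/\kappa$, and let $G=F-2T\log f$. Then $Z=1$, $\cE(f)\le\cE(f_0)$ and $\pi_G(\TT\setminus D)\le\beta$.

The set $\TT\setminus D$ is closed. The hypothesis and Markov's inequality therefore give $\liminf\PP_G(\mathcal A_\delta)\ge1-\epsilon$. By \eqref{chain} and \eqref{info}, the relative entropy of the two runs is at most $t(\kappa\cE(f)+o(1))$. Apply the second inequality in \eqref{DV} and let $\epsilon\to0$.

For VSGD, summing \eqref{gen} gives $n^{-1}\sum_{k<n}\EE Lu(x_k)=O(1/t+\sqrt h)$ on every objective. So the hypothesis holds with $\kappa=1$.

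For attainment, take a region $D'\supset\overline D$ and a smooth $f>0$ on $\TT$ that agrees near $\overline D$ with the principal eigenfunction of $D'$. By \eqref{gen},
\[
f(x_k)\exp\Big(-h\sum_{j<k}\frac{Lf}f(x_j)-Ckh^{3/2}\Big)
\]
is a supermartingale. We have $-Lf/f=\Lambda(D')$ on $D$ and $-Lf/f\ge-C$ elsewhere. Markov's inequality gives
\[
\limsup t^{-1}\log\PP_F(\mathcal A_\delta)\le-(1-\delta)\Lambda(D')+C\delta .
\]
Let $\delta\to0$ and then shrink $D'$ to $D$.\qed

\section{Proof of Theorem~\ref{thm:msgd}}\label{app:msgd}

Put $\gamma=1-\mu$, $s=\sqrt\eta$, $\theta=2T/(1+\mu)$ and $v_k=(x_k-x_{k-1})/s$, with differences taken in $\RR^d$. Then
\[
v_{k+1}=\mu v_k-sg_k,\qquad x_{k+1}=x_k+sv_{k+1}.
\]
The parameters satisfy
\[
s^2=h\gamma,\qquad s^2\sigma^2=2T\gamma=\theta(1-\mu^2),\qquad s/\gamma=h/s=\sqrt M .
\]
In parts (a)--(c), $v_0\sim N_\theta$. Throughout, $F$ is an arbitrary objective and $h$ is small.

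\medskip\noindent$\bullet$ {\bf An Entropy Estimate.}
Let
\[
S_k=\KL(\mathrm{Law}(x_k,v_k)\,\|\,\pi\otimes N_\theta),\qquad I_k=\EE\,\KL(\mathrm{Law}(v_k\mid x_k)\,\|\,N_\theta)\le S_k .
\]
Suppose that $|\phi(x,v)|\le1+|v|^2$, and let $\bar\phi(x)=\int\phi(x,v)N_\theta(dv)$. Since $\theta\in[T,2T]$, there is $b_0>0$ such that $\log\int e^{\pm b(\phi-\bar\phi)}dN_\theta\le Cb^2$ for $0<b\le b_0$. Applying \eqref{DV} conditionally on $x_k$ gives
\begin{equation}\label{moment}
|\EE\phi(x_k,v_k)-\EE\bar\phi(x_k)|\le I_k/b+Cb,\qquad\text{and in particular}\quad\EE|v_k|^2\le C(1+I_k).
\end{equation}

We split one step in two. First, replace $v_k$ by $\tilde v=\mu v_k-s\sigma\xi_k$. By \eqref{OU} and the chain rule, this lowers the relative entropy by at least $\gamma I_k$.

Second, map $(x_k,\tilde v)$ to $(x_{k+1},v_{k+1})$, where $v_{k+1}=\tilde v-s\nabla F(x_k)$. This map is a composition of two shears, so it is a bijection that preserves volume. It changes the relative entropy by the expectation of
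\begin{align*}
\frac{F(x_{k+1})-F(x_k)}T+\frac{|v_{k+1}|^2-|\tilde v|^2}{2\theta}
&\le s\Big(\frac1T-\frac1\theta\Big)\nabla F(x_k)\cdot v_{k+1}+Cs^2|v_{k+1}|^2\\
&\le C\gamma\sqrt h\,(1+|v_{k+1}|^2).
\end{align*}
Here we used $1/T-1/\theta=\gamma/(2T)$ and $s\le\sqrt h$. All second moments are finite, so $S_k$ remains finite once it is finite. By \eqref{moment},
\[
S_{k+1}\le S_k-\gamma I_k+C\gamma\sqrt h\,(1+I_{k+1}).
\]
Sum this inequality and absorb the last terms, using $I_n\le S_n$ and the smallness of $h$. For $m\le n$ we obtain
\begin{equation}\label{entropy}
S_n+\gamma\sum_{k=m}^{n-1}I_k\le2S_m+C\gamma\sqrt h\,n .
\end{equation}

\noindent$\bullet$ {\bf Small Inertia.}
Suppose that $M\to0$. By convexity, $|\mu v-s\nabla F|^2\le\mu|v|^2+h|\nabla F|^2$. Since $h=M\gamma$, this gives
\begin{equation}\label{vel}
\EE_k|v_{k+1}|^2\le(1-\gamma)|v_k|^2+C\gamma,
\end{equation}
and hence $\EE|v_k|^2\le C$. The points $z_k=x_k+\mu\sqrt M\,v_k$ satisfy $z_{k+1}=z_k-hg_k$. Let $y_k$ be VSGD with $y_0=x_0$ and the same noise. Then
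\[
|z_{k+1}-y_{k+1}|\le(1+Ch)|z_k-y_k|+Ch\sqrt M\,|v_k|.
\]
Iterating in $L^2$ gives
\begin{equation}\label{close}
\max_{k\le t/h}\EE|x_k-y_k|^2\le C_tM\to0 .
\end{equation}

\noindent$\bullet$ {\bf Part (a).}
By passing to subsequences, we may assume that $\gamma\ge h^{3/4}$ throughout or that $\gamma<h^{3/4}$ throughout. In the first case $M\to0$, and \eqref{close} transfers the property from VSGD.

In the second case, use $S_0=0$ in \eqref{entropy} to get $S_k\le Cth^{1/4}$ for $k\le t/h$. By Pinsker's inequality, the laws of $(x_k,v_k)$ and $(x_0,v_0)$ differ by $o(1)$ in total variation. The Markov property gives the same bound for the two subsequent paths. Rounding the times in Definition~\ref{def:keep} changes an index by at most one. This is harmless, because $\EE|x_{k+1}-x_k|^2\le Cs^2$ on bounded time intervals by \eqref{moment}.

\medskip\noindent$\bullet$ {\bf Part (b).}
Estimate \eqref{close} gives \eqref{track}, and part (a) with Theorem~\ref{thm:main} gives the lower bound on $\EE\tau_\delta$. For the upper bound, take $\bar w$ and $N$ as in Appendix~\ref{app:exit}. Since $h\le M$, Taylor's formula gives
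\[
\EE_k\bar w(z_{k+1})\le\bar w(z_k)+hL\bar w(x_k)+C_\epsilon h\sqrt M\,(1+|v_k|^2).
\]
Summing \eqref{vel} up to $N$ and multiplying by $M$ gives $h\,\EE\sum_{k<N}|v_k|^2\le C(1+\EE[hN])$. Also $\EE\bar w(z_0)\to\pi(\bar w)$. So \eqref{dynkin} holds with $\sqrt M$ in place of $\sqrt h$ and an additional term $o(1)$. The conclusion follows as before.

\medskip\noindent$\bullet$ {\bf Part (c).}
We bound the integral in \eqref{deficit} from below for the functions \eqref{trial}, uniformly in $\epsilon$ and small $\beta$. Choose a closed ball $B\subset D$ on which $\nabla w\ne0$. Let $B'$ be the concentric ball of half the radius, and take $\beta<\min_Bw$. On $B$ we then have $u=\log w+\mathrm{const}$ and $V\le1/w$. None of the constants below depends on $\epsilon$ or $\beta$.

Since $\gamma\le h/M_0$, estimates \eqref{entropy} and \eqref{moment} give $\EE|v_k|\le C$ for $k\le1/h$. Hence $\EE|x_k-x_{k-1}|\le Ch/\sqrt{M_0}$. For small $t_0>0$, let $E$ be the event that
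\[
x_0\in B'\qquad\text{and}\qquad\sum_{1\le k\le t_0/h}|x_k-x_{k-1}|\le t_0^{3/4}.
\]
By Markov's inequality, $\PP(\{x_0\in B'\}\setminus E)\le Ct_0^{1/4}$. On $E$, the path stays in $B$ up to time $t_0$.

For $t\in[t_0/2,t_0]$, formula \eqref{ito} gives $R_t=N_t+N'_t+O(t_0^{3/4})$ on $E$, where
\begin{align*}
N_t&=\sqrt{2Th}\sum_{k<\lfloor t/h\rfloor}\nabla u(x_0)\cdot\xi_k,\\
N'_t&=\sqrt{2Th}\sum_{k<\lfloor t/h\rfloor}\mathbf 1\{x_0\in B',\ |x_k-x_0|\le t_0^{3/4}\}\,(\nabla u(x_k)-\nabla u(x_0))\cdot\xi_k .
\end{align*}
We have $\EE(N'_t)^2\le Ct_0^{5/2}$, so $\PP(|N'_t|>t_0^{3/4})\le Ct_0$. Given $x_0\in B'$, the variable $N_t$ is centered Gaussian with variance at least $t_0/C$. Hence $\PP(x_0\in B',\,|N_t|\ge\sqrt{t_0})\ge c_1$, where $c_1>0$ does not depend on $t_0$.

Fix $t_0$ small enough. For all small $h$ and all $t\in[t_0/2,t_0]$, we get
\[
\PP\big(E\cap\{|R_t|\ge\sqrt{t_0}/2\}\big)\ge c_1/2 .
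\]
The integral in \eqref{deficit} is therefore at least a constant $c>0$ that does not depend on $\epsilon$, $\beta$ or $\delta$. By \eqref{split},
\[
\liminf_{h\to0}\EE_F\,\tau_\delta\ge(1-\epsilon)\pi(w)+c-e^{-\delta/\beta}/V_0 .
\]
Let $\beta\to0$ and then $\epsilon\to0$.

\medskip\noindent$\bullet$ {\bf Part (d).}
Here $v_0=0$. Given $x_0$, the point $x_1$ is a wrapped Gaussian with covariance $2T\gamma s^2I$. Given the past, $v_2$ is Gaussian with covariance $2T\gamma I$. Since $\gamma\ge\eta$, the pair $(x_1,v_2)$ has density at most $C\eta^{-3d/2}$. So does its shear $(x_2,v_2)$. As $\EE|v_2|^2\le C$, we get $S_2\le C\log(1/\eta)$. Now \eqref{entropy} and the assumption on $n$ give
\begin{equation}\label{avg}
\frac1n\sum_{k=2}^nI_k\to0,\qquad\EE|v_n|^2\le C\gamma n .
\end{equation}

For a smooth $u$, define
\[
\Psi_k=\frac{\nabla u(x_k)\cdot v_k}s+\frac{u(x_{k-1})}h,\qquad Q_k=v_k^\top\nabla^2u(x_k)v_k,\qquad r_k=|v_k|^2\min(1,s|v_k|).
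\]
Expand $\nabla u(x_k)$ about $x_{k+1}$ and $u(x_{k-1})$ about $x_k$. The terms linear in $v_k$ cancel because $\gamma/s=s/h$. This leaves
\[
\Psi_{k+1}-\Psi_k=Q_{k+1}-\frac\gamma2Q_k-\nabla u(x_k)\cdot g_k+O(r_k+r_{k+1}).
\]
Take expectations and average over $k<n$. By \eqref{avg}, the left side is $O((nh)^{-1/2})$. By \eqref{moment} and \eqref{avg}, the average of $\EE r_k$ tends to zero, and $\EE Q_k$ can be replaced by $\theta\,\EE\Delta u(x_k)$ at an average cost $o(1)$. Since $(1-\gamma/2)\theta=T$, we obtain $n^{-1}\sum_{k<n}\EE Lu(x_k)\to0$. Every weak limit of the averaged law is therefore $\pi$.\qed

\section{Proof of Theorem~\ref{thm:noise}}

Integration by parts gives $\EE\nabla_\xi U=0$ and $\EE\nabla^2_\xi U=J$. For $G=F-2Tu$, the relative entropy of one answer at $x$ is thus
\[
\EE\big[U(x,\xi-\sqrt{2Th}\,\nabla u(x))-U(x,\xi)\big]=hT\,\nabla u^\top J\nabla u+O(h^{3/2}),
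\]
uniformly in $x$. So \eqref{info} holds with $\Gamma=T\nabla u^\top J\nabla u$, up to an error $O(h^{3/2})$ per query. This error contributes $O(\sqrt h)$ in Lemma~\ref{lem:deficit} and $O(t\sqrt h)$ in the proof of Theorem~\ref{thm:long}.

The two lower bounds use the oracle only through \eqref{info} and the positivity of its density. The inequality $L\chi(w)\ge-1$ remains true because $J\succ0$, and the facts in Appendix~\ref{app:tools} hold for the new $L$. Hence both lower bounds carry over.

Both attainment proofs use only \eqref{gen}, so it remains to check \eqref{gen} for \eqref{score}. This update is a version of the score update of \citet{pt}. We have
\[
\nabla_\xi U(x,g/\sigma)=\nabla_\xi U(x,\xi)+\sigma^{-1}\nabla_\xi^2U(x,\xi)\nabla F(x)+O(\sigma^{-2}).
\]
The increment therefore has mean $h(T\,\mathrm{div}J-J\nabla F)+O(h^{3/2})$ and second moment $2ThJ+O(h^{3/2})$. Its third absolute moment is $O(h^{3/2})$. Taylor's formula gives \eqref{gen}.\qed

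\section{Detailed Proofs in Sections~\ref{sec:local} and~\ref{sec:pca}}

\subsection{Proof of Theorem~\ref{thm:local}}

We have $\nabla G-\nabla F_i=2\lambda_i\langle e_i,x-x^*\rangle e_i$. By \eqref{chain}, the relative entropy of the run on $G$ with respect to the run on $F_i$ is
\[
K_i=\frac{2\lambda_i^2}{\sigma_i^2}\sum_{k<n}\EE_G\langle e_i,x_k-x^*\rangle^2 .
\]
By \eqref{DV}, $(1-\delta)\log(1/p_i)-\log2\le K_i$. Multiply by $\sigma_i^2/\lambda_i$ and sum over $i$.\qed

\subsection{Proof of Theorem~\ref{thm:quad}}

The coordinates in the eigenbasis are independent centered Gaussian processes. A coordinate with curvature $\lambda$ is an autoregression with characteristic polynomial $z^2-(1+\mu-\eta\lambda)z+\mu$ and innovation variance $\eta^2\sigma_i^2$.

For $\lambda=\lambda_i$, both roots lie inside the unit disk. By the Yule--Walker equations, the variance increases to
\[
\frac{(1+\mu)\eta\sigma_i^2}{(1-\mu)\lambda_i(2+2\mu-\eta\lambda_i)}.
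\]
This gives the first limit.

For $\lambda=-\lambda_i$, the roots are $z_i=1+h\rho_i>1$ and $\mu/z_i<1$. The standard deviation of this coordinate is then comparable to $z_i^n$. The other variances converge to positive finite limits. Hence $p_i$ is comparable to $z_i^{-n}$.\qed

\subsection{Proof of Corollary~\ref{cor:pca}}

Let $v_\perp$ be a unit vector orthogonal to $v$. The answer at $v$ is $ab\,v_\perp$, where $a=v^\top Z$ and $b=v_\perp^\top Z$. Under $\Sigma$, let $(a,b)$ have variances $s_1,s_2$ and covariance $m$. Then
\[
s_1s_2-m^2=\lambda_1\lambda_2,\qquad m^2\le(\lambda_1-\lambda_2)^2(v^{(2)})^2 .
\]
Since $\Sigma'=(\lambda_1+\lambda_2)I-\Sigma$, under $\Sigma'$ the variances are $s_2,s_1$ and the covariance is $-m$. Exchanging $a$ and $b$ does not change their product. By data processing, the relative entropy of one answer is therefore at most
\[
\KL\left(N\Big(0,\begin{pmatrix}s_1&m\\m&s_2\end{pmatrix}\Big)\,\Big\|\,N\Big(0,\begin{pmatrix}s_1&-m\\-m&s_2\end{pmatrix}\Big)\right)=\frac{2m^2}{\lambda_1\lambda_2}.
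\]
By Markov's inequality, the event $(v_n^{(2)})^2\le\epsilon/\delta$ has probability at least $1-\delta$ under $\Sigma$. Now apply \eqref{chain} and \eqref{DV}.\qed

\end{document}
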